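# A RANDOMIZED TWO-SEGMENT METHOD FOR THE PARALLEL SOLUTION OF BLOCK-ANGULAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider feasible convex block-angular programs in which K blocks share J resources and each block uses between zero and the full capacity of each resource. Adding one randomly placed breakpoint per resource to linear subproblems gives expected relative violation ε and expected excess cost at most δ in O((K/ε) log J) parallel rounds, apart from a logarithmic dependence on the relative cost accuracy. Each round solves Õ(K + 1/ε) subproblems. For multicommodity flows these are linear minimum cost flow problems with each shared arc doubled.

We also prove lower bounds for methods that know the blocks only through subproblems and report convex combinations of their solutions. They hold for polynomially many processors and polynomially large J. The round count above is optimal up to a logarithm, even with arbitrary convex subproblems. Randomized methods using prices alone need Ω̃(K/ε²) rounds. Deterministic methods with a fixed number s of segments need Ω̃(ε^{−2s/(2s−1)}) rounds as ε → 0. Thus two random segments need asymptotically fewer rounds than any fixed number of deterministic ones.

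## 1. Introduction.

The subject of this paper is the block-angular problem BAP:

$$
\begin{array}{ll}
\min & c(y)=c_1(y_1)+\dots+c_K(y_K)\\
\text{s/t} & y_k\in Y_k,\qquad k=1,\dots,K,\\
& y_1+\dots+y_K\le \mathbf 1 .
\end{array}
$$

Each $Y_k\subseteq[0,1]^J$ is compact and convex, and each $c_k$ is convex and continuous. The problem is assumed feasible, with optimal value $c^*$. The entry $y_{kj}$ is the fraction of resource $j$ used by block $k$. Variables private to a block are understood to have been minimized out. In a multicommodity network, $y_{kj}$ is the flow of commodity $k$ on arc $j$ divided by the joint capacity. We write

$$
\operatorname{viol}(y)=\max_j\Big(\sum_{k=1}^K y_{kj}-1\Big)_+,\qquad C=c^*-\sum_{k=1}^K\min_{Y_k}c_k .
$$

Meyer and Zakeri [9], following Schultz and Meyer [16], solve such problems in fork-join rounds. They keep the subproblems linear, so that a network code can solve them, and they divide the coordination into small parallel tasks. We ask how few rounds are possible when both features are retained.

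Linear subproblems lead to bounds proportional to $\varepsilon^{-2}$, while strictly convex subproblems permit $\varepsilon^{-1}$. We show that the faster rate is available with very little nonlinearity. Interpolate a quadratic penalty on a randomly shifted grid so coarse that only one grid point falls in the range of each variable. The expected dual function then satisfies exactly the same smoothness bound as it does for the quadratic itself (Lemma 3.1). We combine this fact with a coordinator that works independently on each resource.

Section 2 describes the model and earlier work. Section 3 contains the method and the main theorem. Section 4 shows that its randomization is necessary. Section 5 shows that prices alone do not suffice and that more general subproblems can save at most a logarithmic factor.

## 2. Review of Decomposition Methods.

A subproblem for block $k$ has the form

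$$
\min_{y\in Y_k}\; c_k(y)+\varphi(y),\qquad \varphi(y)=\sum_j\varphi_j(y_j). \tag{2.1}
$$

It has *$s$ segments* if each $\varphi_j$ is convex and piecewise linear, with at most $s$ pieces, on a closed interval, and is $+\infty$ outside that interval. Arbitrary lower and upper bounds are therefore allowed. Prices combined with a decoupled allocation of the shared resources, as in [9], give $s=1$. A subproblem is *price-only* if $\varphi$ is linear and there are no bounds.

A *method* poses at most $P$ subproblems in each of $T$ rounds and may do any computation between rounds. For each subproblem it receives an optimal solution, with ties broken arbitrarily, or a report of infeasibility. It has no other access to the blocks. Its output $\bar y_k$ is a convex combination of the replies of block $k$. When bounds are allowed this last condition is mild, since a point known to be in $Y_k$ can be obtained by fixing all its coordinates.

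Grigoriadis and Khachiyan [5, 6] obtained $\tilde O(K\varepsilon^{-2})$ rounds with price-only subproblems and proved lower bounds for fixed $\varepsilon$. For multicommodity flows, $\tilde O(K\varepsilon^{-2})$ linear subproblems suffice in total [6, 14]. Klein and Young [7] showed that the factor $\varepsilon^{-2}$ is necessary for sequential price-only methods.

Bienstock and Iyengar [1] used Nesterov's smoothing [12] to obtain a dependence $\varepsilon^{-1}$, with quadratic subproblems and a factor polynomial in the problem size. Building on Sherman [17], Chen, Graur and Sidford [2] need only $K\varepsilon^{-1}$ separable convex subproblems, up to a subpolynomial factor. Two-segment approximations of separable functions go back to Meyer [8]. Smoothing by random perturbation of the prices is also well known [3], but its smoothness bound deteriorates with the dimension.

Table 2.1 summarizes the round complexities proved here. The price-only upper bound is from [5].

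| subproblems | deterministic | randomized |
|---|---|---|
| price-only | $\tilde\Theta(K\varepsilon^{-2})$ | $\tilde\Theta(K\varepsilon^{-2})$ |
| one segment, with bounds | $\tilde\Theta(K\varepsilon^{-2})$ | not determined |
| $s\ge2$ segments | $\tilde\Omega\big(K^{1/(2s-1)}\varepsilon^{-2s/(2s-1)}\big)$ | $\tilde\Theta(K\varepsilon^{-1})$ |
| arbitrary convex | $\Omega(K\varepsilon^{-1})$ | $\tilde\Theta(K\varepsilon^{-1})$ |

TABLE 2.1. *Worst-case rounds to reach (expected) violation ε with zero costs. Here K ≥ 2, s is fixed, and ε is small in terms of K and s. Both P and J are sufficiently large polynomials in K/ε, with J chosen after P. Tildes hide logarithms.*

## 3. The Randomized Two-Segment Method.

### 3.1. Description of the Method.

For real $u$, let $q_u$ be the piecewise linear interpolant of $y^2/2$ on the grid $u+\mathbb Z$. It is convex and depends only on $u$ modulo 1. With $\{\cdot\}$ denoting the fractional part,

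$$
q_u(y)=\tfrac12y^2+\tfrac12\{y-u\}\big(1-\{y-u\}\big). \tag{3.1}
$$

For $u,y\in[0,1]$ we have $0\le q_u(y)\le1$ and

$$
q_u(y)=uy+\tfrac12|y-u|-\tfrac12u^2 .
$$

The same random number thus determines both the breakpoint and a tilt of the price. In a network, this penalty is represented by two parallel arcs with linear costs.

Add a slack block $Y_0=[0,1]^J$ with $c_0=0$, whose subproblems are trivial, and put $L=K+1$. The coupling constraints become $\sum_{k=0}^Ky_k=\mathbf 1$. Each resource keeps a base price $x_j$, a weight $w_j$ and an accumulated residual $a_j$. The method is given in Figure 3.1.

> Given $T$ and $\delta>0$, put $B=\lceil T/L^2\rceil$ and $w_0=T\delta/(4LJ)$. Start with $x_j=a_j=0$ and $w_j=w_0$ for $j=1,\dots,J$.
>
> For $t=1,\dots,T$:
>
> 1. Set $p_j=x_j+w_ja_j/(2L)$.
> 2. For each $k=0,\dots,K$, draw $B$ independent vectors $u$ uniformly from $[0,1)^J$. For each of them solve, in parallel,
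> $$\min_{y\in Y_k}\; t\,c_k(y)+p\cdot y+\sum_j w_jq_{u_j}(y_j).$$
> Let $y_k^t$ be the average of the $B$ solutions.
> 3. Set $r_j=\sum_{k=0}^Ky^t_{kj}-1$, then $x_j=p_j+w_jr_j/L$ and $a_j=a_j+r_j$.
> 4. For each $j$ with $a_j\ge4L$, *reset* $j$: set $a_j=0$ and double $w_j$.
>
> Output $\bar y_k=\frac1T\sum_ty_k^t$.

FIG. 3.1. *The randomized two-segment method*

Steps 1 and 3 are an accelerated dual ascent in the manner of Nesterov [11]. Step 4 combines two familiar devices, restarting the momentum [13] and raising the weights of violated constraints [4], and applies them to one resource at a time.

### 3.2. Lemmas.

**LEMMA 3.1 (smoothing).** *Let $f$ be convex and continuous on a nonempty compact convex set $Y\subset\mathbb R^J$. Let $w>0$, let $u$ be uniform on $[0,1)^J$, and put*

$$
h(p)=\mathbb E\min_{y\in Y}\Big[f(y)+p\cdot y+\sum_jw_jq_{u_j}(y_j)\Big].
$$

*For every $p$ the minimizer $y(p,u)$ is almost surely unique, and for every $\Delta$,*

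$$
h(p+\Delta)\ \ge\ h(p)+\Delta\cdot\mathbb E\,y(p,u)-\sum_j\frac{\Delta_j^2}{2w_j}. \tag{3.2}
$$

*Proof.* The function $h$ is an average of minima of affine functions, so it is concave. Completing the square in (3.1) gives

$$
w_jq_{u_j}(y_j)+p_jy_j+\frac{p_j^2}{2w_j}=w_j\,q_{u_j+p_j/w_j}\Big(y_j+\frac{p_j}{w_j}\Big).
$$

Modulo 1, the vector $(u_j+p_j/w_j)_j$ has the same distribution as $u$. Hence

$$
h(p)+\sum_j\frac{p_j^2}{2w_j}=\mathbb E\min_{y\in Y}\Big[f(y)+\sum_jw_jq_{u_j}\Big(y_j+\frac{p_j}{w_j}\Big)\Big].
$$

The bracket is jointly convex in $(y,p)$, so the right side is convex in $p$. Its subgradient inequality yields a vector $g$ with

$$
h(p+\Delta)\ge h(p)+g\cdot\Delta-\sum_j\frac{\Delta_j^2}{2w_j}\qquad\text{for all }\Delta .
$$

Every supergradient of $h$ at $p$ must equal $g$, so $h$ is differentiable there.

The derivative of the inner minimum in a direction $\Delta$ is the least value of $\Delta\cdot y$ over its minimizers. By dominated convergence, the expectation of this value is $g\cdot\Delta$. Taking $\Delta=\pm e_j$ shows that the least and greatest values of $y_j$ over the minimizers both have expectation $g_j$. They therefore agree almost surely, and $g=\mathbb E\,y(p,u)$. □

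The shift invariance used above is the one that underlies dithered quantization [15].

We now track one round. Let $\Phi_t(p)$ be the sum, over $k=0,\dots,K$, of the expected optimal values in step 2 of round $t$ at prices $p$, minus $p\cdot\mathbf 1$. Define $\Phi_0$ in the same way with $t=0$ and the initial weights. Let $x^t$, $W_t$ and $N_t$ be the values at the end of round $t$ of

$$
x,\qquad \sum_jw_j,\qquad \sum_j\frac{w_ja_j^2}{4L},
$$

and put $\Psi_t=\Phi_t(x^t)-N_t-4LW_t$. Write $\mathbb E_t$ for expectation conditional on the rounds before $t$.

**LEMMA 3.2.** $\displaystyle\ \mathbb E_t\Psi_t\ \ge\ \Psi_{t-1}+\mathbb E_tc(y^t)-\frac{3W_{t-1}}{2LB}.$

*Proof.* Let $p,w,a$ have their values during step 2. Put $\bar r=\mathbb E_tr$, and let $\sigma_j^2$ be the conditional variance of $r_j$. The sampled solutions are independent and lie in $[0,1]^J$, so

$$
\sigma_j^2\le\frac1B\sum_{k=0}^K\mathbb E_ty^t_{kj}=\frac{1+\bar r_j}{B}. \tag{3.3}
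$$

Substitute the minimizers of round $t$ into the problems defining $\Phi_{t-1}(x^{t-1})$. The weights never decrease, $q_u\ge0$, and $c$ is convex. Therefore

$$
\Phi_{t-1}(x^{t-1})\le\Phi_t(p)-\mathbb E_tc(y^t)-\sum_j\frac{w_ja_j\bar r_j}{2L}.
$$

Adding (3.2) over the $L$ blocks, with $\Delta_j=w_jr_j/L$, gives

$$
\Phi_t(x^t)\ge\Phi_t(p)+\sum_j\frac{w_j}{L}\Big(\bar r_jr_j-\frac{r_j^2}{2}\Big).
$$

Together these imply

$$
\mathbb E_t\Phi_t(x^t)\ge\Phi_{t-1}(x^{t-1})+\mathbb E_tc(y^t)+\sum_j\frac{w_j}{2L}\big(a_j\bar r_j+\bar r_j^2-\sigma_j^2\big).
$$

The expected increase of $N$ in step 3 is $\sum_j\frac{w_j}{4L}(2a_j\bar r_j+\bar r_j^2+\sigma_j^2)$. Subtracting it from the last sum leaves

$$
\sum_j\frac{w_j}{4L}(\bar r_j^2-3\sigma_j^2).
$$

By (3.3), $\bar r_j^2-3\sigma_j^2\ge-3/B-9/(4B^2)\ge-6/B$.

Finally, a reset of $j$ raises $W$ by $w_j$ and lowers $N$ by at least $w_j(4L)^2/(4L)=4Lw_j$. So step 4 does not increase $N+4LW$. □

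### 3.3. Convergence Theorem.

**THEOREM 1.** *Suppose that the BAP satisfies the assumptions of Section 1, and let $\Gamma=\log_2\big(8J(1+C/\delta)\big)$. The output of Figure 3.1 satisfies $\bar y_k\in Y_k$ and*

$$
\mathbb E\,c(\bar y)\le c^*+\delta,\qquad \mathbb E\operatorname{viol}(\bar y)\le\frac{5(K+1)\Gamma}{T}.
$$

*Thus expected violation $\varepsilon$ is reached in $\lceil5(K+1)\Gamma/\varepsilon\rceil$ rounds, each consisting of $O(K+\Gamma/\varepsilon)$ two-segment subproblems.*

*Proof.* Since $\Phi_0(0)\ge0$, we have $\Psi_0\ge-4LJw_0=-T\delta$. Substituting an optimal solution and its slack into $\Phi_T$ gives $\Phi_T(x^T)\le Tc^*+LW_T$. Hence $\Psi_T\le Tc^*-3LW_T$.

Sum Lemma 3.2 over the rounds. Using $W_{t-1}\le W_T$, $B\ge T/L^2$ and the convexity of $c$, we obtain

$$
T\big(\mathbb E\,c(\bar y)-c^*\big)+\tfrac32L\,\mathbb EW_T\le T\delta .
$$

This proves the cost bound. Since $c(\bar y)\ge c^*-C$, it also gives

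$$
\mathbb EW_T\le T(\delta+C)/L=4Jw_0(1+C/\delta).
$$

Every reset doubles a weight, so no resource is reset more than $\log_2(W_T/w_0)$ times. As $r_j\le K$, a reset discards an accumulated residual smaller than $5L$. The final value of $a_j$ is below $4L$. Consequently, for all $j$,

$$
T\Big(\sum_{k=1}^K\bar y_{kj}-1\Big)\le\sum_{t=1}^Tr_j^t\le5L\Big(1+\log_2\frac{W_T}{w_0}\Big).
$$

Take the maximum over $j$ and apply Jensen's inequality to the logarithm. The number of subproblems per round is $LB\le L+T/L$. □

## 4. Deterministic Methods.

We next show that no deterministic placement of a fixed number of breakpoints achieves the rate of Theorem 1.

In this section and in Theorem 3, *polynomial* means $(KPT)^{O(1)}$, and $J$ is a sufficiently high fixed power of $KPT$. A quantity is *negligible* if it is at most a polynomial times $J^{3/4}$. An event is *almost certain* if it fails with probability at most $1/J$. We also multiply all usages by $K$, so that $Y_k\subseteq[0,K]^J$ and each capacity is $K$.

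### 4.1. Lemmas.

**LEMMA 4.1.** *Let $X_1,\dots,X_J$ be independent. Suppose that the functions $F_j(\theta,X_j)\in[0,1]$ depend on $\theta\in\mathbb R^n$ only through the signs of $H$ fixed affine functions. If $n$ and $H/J$ are polynomially bounded, it is almost certain that $\sum_jF_j$ is within $J^{2/3}$ of its mean for all $\theta$ simultaneously.*

*Proof.* There are at most $(2H+1)^n$ sign patterns. By Hoeffding's inequality, each fails with probability at most $2\exp(-2J^{1/3})$. □

To *trim* a family $(X_j)$ is to multiply each $X_j$ by a factor $t_j\in[0,1]$, where all but a negligible number of the factors equal 1.

**LEMMA 4.2.** *Let $X_1,\dots,X_J\in\mathbb R^n$ be independent with mean zero. Suppose that each takes finitely many values, all with probability at least $1/M$, and that $n$ and $M$ are polynomially bounded. It is almost certain that the family can be trimmed to have sum zero.*

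*Proof.* By linear programming duality,

$$
\max\Big\{\sum_jt_j:\ \sum_jt_jX_j=0,\ 0\le t_j\le1\Big\}=\min_\theta\sum_j(1+\theta\cdot X_j)_+ .
$$

We have $\mathbb E\min\{(1+\theta\cdot X_j)_+,M\}\ge1$. Indeed, if some value reaches $M$, that value alone contributes at least 1. Otherwise Jensen's inequality applies.

Apply Lemma 4.1 to the indicators of $1+\theta\cdot X_j>\mu$, with parameter $(\theta,\mu)$, and integrate over $0\le\mu\le M$. The optimal value is then at least $J-MJ^{2/3}$. A basic optimal solution has at most $n$ fractional entries, so it is a trimming. □

Assume now that $K\ge2$ and $(KT)^{1/s}\ge64K$. Let $\tau$ be the largest power of two with $T\tau^2\le1/128$, and put

$$
I=[-\tfrac14,\tfrac K4],\qquad R=\Big(\frac{K}{16\tau^2}\Big)^{1/s}\ge(KT)^{1/s}.
$$

Let $\rho\ge1$ be the largest power of two not exceeding $R/128$. A *label* is a triple $(v,\alpha,\beta)$ in which $|v|,\alpha,\beta$ are powers of two and

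$$
\tau\le|v|\le\tfrac18,\qquad\alpha\le1,\qquad\beta\le K,\qquad\alpha\beta=\rho v^2 .
$$

The number $\Lambda$ of labels is $O(\log^2(KT))$.

**LEMMA 4.3.** *If $I$ is cut into at most $s$ closed intervals, one of them contains $[v-\alpha,v+\beta]$ for some label.*

*Proof.* Put $\langle e\rangle=\max(e,\tau)$. Choose an interval $[-e_1,e_2]$ containing zero and give it the score $\langle e_1\rangle\langle e_2\rangle/\tau^2$. Any other interval has endpoints of absolute values $e_1<e_2$. Give it the score $\langle e_2\rangle/\langle e_1\rangle$. The product of the scores telescopes to $R^s$, so some interval has score at least $R$.

We find $v$ in this interval whose distances to the two endpoints have product at least $Rv^2/32$.

- If it is the interval containing zero and $e_1,e_2\ge2\tau$, take $v=\tau$. The product is at least $e_1e_2/2\ge R\tau^2/2$.
- Otherwise the interval contains $[e,Re/2]$, or its reflection, for some $e\ge\tau$. Take $v$ on that side, with $|v|$ the power of two in $[2e,4e)$. The distances are at least $|v|/2$ and $R|v|/16$. Also $Re/2\le K/4$, so $|v|\le2K/R\le1/8$.

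Round the left and right distances down to powers of two $\alpha,\beta$. Then $\alpha\beta\ge\rho v^2$, and we halve $\beta$ until equality holds. The bounds on $\alpha$ and $\beta$ follow from containment in $I$. □

### 4.2. Lower Bound Theorem.

**THEOREM 2.** *Let $K\ge2$ be even and $(KT)^{1/s}\ge64K$. There is $J=(KPT)^{O(1)}$ with the following property. For every deterministic method using $T$ rounds of $P$ subproblems with $s$ segments, there are a feasible BAP with zero costs and polyhedral blocks, and correct replies, for which*

$$
\operatorname{viol}(\bar y)=\Omega\Big(\frac{(KT)^{1/(2s)}}{T\log^2(KT)}\Big).
$$

*Proof.* We construct the instance during the run. We maintain:

- *targets* $m_k$, initially $\mathbf 1$, with $\sum_km_k=K\mathbf 1$;
- a set of *columns* for each block, initially empty;
- a list of *multipliers*, initially empty;
- a vector $z$, initially zero.

At the end, $Y_k$ will be the convex hull of the columns of block $k$ and its final target. Every column $b$ of block $k$ will satisfy

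$$
\mathbf 1\cdot(b-m_k)=0,\qquad z\cdot(b-m_k)\ge\vartheta:=\frac{\rho\tau^2J}{6\Lambda}. \tag{4.1}
$$

A resource $j$ is *live* if it has never drawn a spike (defined below), $|m_{1j}-1|\le1/4$ and $|z_j|\le\sqrt\rho$. We assume inductively that at least $J/2$ resources are live.

*The random choices.* Once the subproblems of a round are known, each live resource independently draws one of the following.

- Each label $(v,\alpha,\beta)$ has probability $\tau^2/(2\Lambda v^2)$. It gives $\nu_{kj}=(-1)^kv$ for all $k$. In addition, $\xi_j\in\{-\alpha,\beta\}$ is drawn with mean zero.
- For each $k$, a *$k$-spike* has probability $\tau^2/K$. It draws $\nu_{kj}\in\{-1/4,K/4\}$ with mean zero and gives $\nu_{lj}=-\nu_{kj}/(K-1)$ for $l\ne k$.
- With the remaining probability nothing is drawn.

All unspecified entries of $\nu$ and $\xi$ are zero. The draws have mean zero, $\mathbb E\nu_{1j}^2\le\tau^2$ and $\mathbb E\xi_j^2\le\rho\tau^2/2$. It is therefore almost certain that

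$$
\|\nu_1\|_2^2\le2\tau^2J,\qquad\|\xi\|_2^2\le\rho\tau^2J,\qquad\#\{\text{spikes}\}\le2\tau^2J. \tag{4.2}
$$

Only polynomially many almost certain events are used in a round. We fix an outcome for which all of them hold.

*Step 1: move the targets.* By Lemma 4.2, trim the vectors $(\nu_{kj})_k$, indexed by $j$, to obtain $n_1,\dots,n_K$. We require each $n_k$ to be orthogonal to $\mathbf 1$, to $z$, to $m_1-\mathbf 1$ and to all earlier multipliers. Add $n_k$ to $m_k$.

Before this move, all target entries at a live resource lie in $[3/4,5/4]$. Hence the targets remain nonnegative. Their sum is unchanged, so they remain in $[0,K]^J$.

*Step 2: solve provisional subproblems.* Solve each subproblem for block $k$ over the convex hull of its old columns and its new target. If it is infeasible, report this and record as multiplier a vector strictly separating that hull from $\operatorname{dom}\varphi$.

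Otherwise take a solution $y^0$ and record a multiplier $g\in\partial\varphi(y^0)$ such that $y^0$ minimizes $g\cdot y$ on the hull. Fix a representation of $y^0$, and let $\lambda$ be the weight of the target in it. If $\lambda=0$, reply $y^0$.

Suppose $\lambda>0$. Let $G$ be the set of resources that drew a label, had trimming factor 1, and satisfy

$$
[\nu_{kj}-\alpha_j,\nu_{kj}+\beta_j]\subseteq I,\qquad\varphi_j\text{ is finite and affine on }y_j^0+\lambda[-\alpha_j,\beta_j].
$$

We claim that almost certainly

$$
\sum_{j\in G}v_j^2\ge\frac{\tau^2J}{5\Lambda}. \tag{4.3}
$$

Write $y^0=y'+\lambda n_k$, with $y'$ in the hull of the old columns and the old target. First regard $(y',\lambda)$ as fixed, and call a live resource *wide* if $y'_j+\lambda I\subseteq\operatorname{dom}\varphi_j$.

- If a live $j$ is not wide, a $k$-spike puts $y_j'+\lambda\nu_{kj}$ outside $\operatorname{dom}\varphi_j$ with probability at least $\tau^2/(K(K+1))$.
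- If $j$ is wide, the breakpoints of $\varphi_j$ cut $I$ into at most $s$ intervals. Labels are symmetric in the sign of $v$, so Lemma 4.3 provides a suitable one. Before trimming, the expected contribution of $j$ to (4.3) is at least $\tau^2/(2\Lambda)$.

These events depend on $(y',\lambda)$ through the signs of polynomially many affine functions per resource, in at most $PT+2$ parameters. By Lemma 4.1, both sums are concentrated uniformly in $(y',\lambda)$.

At the actual pair, $y^0\in\operatorname{dom}\varphi$. The first event can therefore occur only where the trimming factor is below 1. Hence only a negligible number of live resources are not wide. The sum in (4.3) is then at least $\tau^2J/(4\Lambda)$ minus a negligible amount, which proves the claim.

*Step 3: perturb the solutions.* The values $\xi_j$ have not yet been used, so Lemma 4.2 applies to them conditionally on Steps 1 and 2. Trim $\xi$ to a vector $\omega$ orthogonal to $\mathbf 1$, to $z$, and to $b-m_k$ for every old column $b$ of every block $k$.

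For each subproblem with $\lambda>0$, trim the restriction of $\xi$ to $G$. Choose the result $d$ orthogonal to $\mathbf 1$, to $z$, and to all multipliers, including those of this round. Create the column $m_k+d$ and reply $y^0+\lambda d$. This column lies in $[0,K]^J$, because its entries on $G$ lie in $[3/4,5/4]+I$. Finally add $\omega$ to $z$.

*The invariants.* Orthogonality preserves (4.1) for the old columns. For a new column, Hoeffding's inequality shows that, up to negligible errors,

$$
\omega\cdot d=\sum_{j\in G}\xi_j^2=\rho\sum_{j\in G}v_j^2 .
$$

By (4.3), this gives (4.1).

Orthogonality and (4.2) also give $\|m_1-\mathbf 1\|_2^2\le J/64$ and $\|z\|_2^2\le\rho J/128$ throughout the run. There are at most $J/64$ spikes in all. So at most $J/4+J/128+J/64<J/2$ resources are not live.

*Correctness of the replies.* Every solution returned lies in the hull of the columns. The move from $y^0$ to $y^0+\lambda d$ preserves $g\cdot y$. It also preserves $g\in\partial\varphi(y)$, because each coordinate that moves starts in the interior of a linear piece and stays on that piece.

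Consider the target at the time a multiplier $g$ was recorded. All columns of that block created in the same round or later, and its final target, differ from it by vectors orthogonal to $g$. Thus $g$ certifies the same optimality or infeasibility for the final $Y_k$. The final targets show that the BAP is feasible.

*The violation.* Only live entries of $z$ change, and they decrease by at most 1 per round. Hence $\pi=z+2\sqrt\rho\,\mathbf 1$ is nonnegative. Since $\mathbf 1\cdot z=0$, its entries sum to $2\sqrt\rho J$. By (4.1),

$$
\pi\cdot\Big(\sum_k\bar y_k-K\mathbf 1\Big)\ge K\vartheta .
$$

Some resource therefore has relative violation at least $\vartheta/(2\sqrt\rho J)=\sqrt\rho\,\tau^2/(12\Lambda)$. The theorem follows from $\rho\ge(KT)^{1/s}/256$ and $\tau^2\ge1/(512T)$. □

Odd $K\ge3$ is handled by adding the block $\{0\}$. For two segments and fixed $K$, the worst-case deterministic violation is $\tilde\Omega(T^{-3/4})$, whereas Theorem 1 gives $\tilde O(T^{-1})$.

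## 5. Limits of Randomized Methods.

Both proofs below use a random instance arranged in levels, as in Nemirovski's lower bound for parallel optimization [10]. We run the method with replies in round $t$ computed from the first $t$ levels only. Its subproblems in round $t$ then depend only on its own random choices and on levels before $t$. We show that, with probability at least $1/2$, all these replies are correct for the full instance and the output is poor. Averaging then yields a fixed instance with the same property.

The first construction uses random zero-one columns, as do Klein and Young [7].

**THEOREM 3.** *Let $K\ge2$. There is $J=(KPT)^{O(1)}$ such that every randomized price-only method with $T$ rounds of $P$ subproblems has, for some feasible zero-cost BAP and correct replies,*

$$
\operatorname{viol}(\bar y)=\Omega\Big(\sqrt{K/(T\log J)}\Big)
$$

*with probability at least $1/2$.*

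*Proof.* Use the scaling of Section 4. Let $b_1,\dots,b_T$ have independent entries, equal to $K$ with probability $1/K$ and zero otherwise. Put $b_{T+1}=\mathbf 1$. Level $i$ is

$$
Z_i=\{y\in[0,K]^J:\|y-b_i\|_1\le R_i\},\qquad R_i=2KJ^{2/3}(T+1-i).
$$

Every block is the convex hull of $Z_1,\dots,Z_{T+1}$. It contains $\mathbf 1$, so the BAP is feasible.

For a price vector $g$, let $g^\mu$ be $g$ with its entries clipped to $[-\mu,\mu]$. Dualizing the norm constraint gives

$$
\min_{y\in Z_i}g\cdot y=\max_{\mu\ge0}\Big[g^\mu\cdot b_i-\mu R_i-K\sum_j(-g_j-\mu)_+\Big]. \tag{5.1}
$$

The vector $g^\mu/\mu$ is piecewise linear in $1/\mu$ and lies in the hull of $J+1$ points of $[-1,1]^J$. If $g$ is posed in round $t$, Hoeffding's inequality therefore makes it almost certain that

$$
|g^\mu\cdot(b_i-\mathbf 1)|\le\mu KJ^{2/3}\qquad\text{for all }\mu\ge0,\ i\ge t .
$$

By (5.1), no later level then improves on $Z_t$, and the reply is correct.

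Put $\pi=\sum_{i\le T}(b_i-\mathbf 1)+2\sqrt{KT\ln J}\,\mathbf 1$. The Chernoff bound for the lower tail of a binomial gives $\Pr(\pi_j<0)\le J^{-2}$, so $\pi\ge0$ is almost certain. By Hoeffding's inequality it is also almost certain that, up to negligible errors,

$$
\mathbf 1\cdot\pi=2J\sqrt{KT\ln J},\qquad\pi\cdot(y-\mathbf 1)=(K-1)J\quad\text{for all }y\in Z_1\cup\dots\cup Z_T .
$$

The second estimate passes to each $\bar y_k$. The relative violation is at least the ratio of these two quantities. □

**THEOREM 4.** *Let $K\ge2$, $0<\varepsilon\le1$ and $T<(K-1)/(4\varepsilon)$. Allow $\varphi$ in (2.1) to be any finite convex function together with bounds. There is $J=(KP/\varepsilon)^{O(1)}$ such that every randomized method with $T$ rounds of $P$ subproblems has, for some feasible zero-cost BAP and correct replies, $\operatorname{viol}(\bar y)>\varepsilon$ with probability at least $1/2$.*

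*Proof.* Capacities are again 1. Choose uniformly at random disjoint sets $A_{kt}$ of $M=4PT$ resources, for $k<K$ and $t\le T$, and further distinct resources $j_1,\dots,j_T$. Define level vectors $b_{kt}$ as follows.

- For $k<K$ and $t\le T$, the vector $b_{kt}$ equals 1 on $\bigcup_{i<t}A_{ki}$, equals $1/2$ on $A_{kt}\cup\{j_t\}$, and is zero elsewhere. The vector $b_{k,T+1}$ is the indicator of $\bigcup_iA_{ki}$.
- For $t\le T$, the vector $b_{Kt}$ is zero on $A^t=\bigcup_{k<K,\,i\le t}A_{ki}$ and equals $1-\varepsilon+\varepsilon t/T$ elsewhere.

Let $Y_k$ consist of the points of $[0,1]^J$ that dominate a convex combination of the level vectors of block $k$. The last levels of the blocks form a feasible solution.

In round $t$, regard $[0,1]^J$ as part of the bounds and solve over $\operatorname{conv}\{b_{k1},\dots,b_{kt}\}+\mathbb R^J_+$. Optimality or infeasibility is certified by a vector $g\ge0$ computed from these data. The reply is correct for $Y_k$ if $g\cdot b_{ki}\ge g\cdot b_{kt}$ for all $i>t$.

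For $k<K$, this holds whenever $g_{j_t}\le\sum_{j\in A_{kt}}g_j$. Given the data that determine $g$, the resource $j_t$ is uniform in $A_{kt}\cup\{j_t\}$. So the probability of failure is at most $1/(M+1)$.

For block $K$, it holds whenever

$$
\sum_{j\in A^T\setminus A^t}g_j\le\frac\varepsilon T\sum_{j\notin A^t}g_j .
$$

Given the first $t$ levels, each resource lies in $A^T\setminus A^t$ with probability at most $2KTM/J$, provided $J\ge2KTM$. By Markov's inequality, failure has probability at most $2KT^2M/(\varepsilon J)$. This is at most $1/M$ when $J\ge2KT^2M^2/\varepsilon$.

Thus all replies are correct with probability at least $1-PT/M=3/4$. In that case each $\bar y_k$ with $k<K$ places total usage at least $1/2$ on $j_1,\dots,j_T$. Block $K$ uses at least $1-\varepsilon$ of each of these resources. One of them has load at least

$$
1-\varepsilon+\frac{K-1}{2T}>1+\varepsilon. \qquad\square
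$$

## 6. Conclusion.

For the BAP of Section 1, one random breakpoint per resource reduces the number of rounds from $\tilde\Theta(K/\varepsilon^2)$, the price-only bound, to $\tilde O(K/\varepsilon)$. In the model of Section 2, arbitrary convex subproblems can improve this by at most a logarithm. No deterministic method with a fixed number of segments attains it as $\varepsilon\to0$. The method preserves linear and network structure, and its coordination splits by resource.

The improvement is in rounds. The total number of subproblems is $\tilde O(K^2/\varepsilon+K/\varepsilon^2)$. For $\varepsilon\le1/K$ this matches the classical count of linear subproblems, but it exceeds the count of convex subproblems in [2]. The lower bounds use general polytopes and are not claimed for network blocks. We leave open the least total work of randomized two-segment methods, and the round complexity of randomized one-segment methods with bounds.
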